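# Distribution-Free Bounds for Balance in Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed networks are often built by thresholding a correlation matrix, and Chen, Wang and Tang conjectured that correlation-based networks commonly have a high proportion of balanced triangles. We ask how much balance the construction itself forces. Suppose that the nodes carry i.i.d. profiles, and that every pair whose correlation exceeds $\tau$ in absolute value is joined by an edge of that sign. For $\tau>1/3$, we prove that the population proportion of balanced triangles is at least $3/(3+k)$, where $k$ is the largest integer strictly below $(1-\tau)^2/\{\tau(3\tau-1)\}$. This is the exact infimum over all distributions and profile lengths, except possibly for $\sqrt2-1\le\tau<1/\sqrt5$. For $0<\tau\le1/3$ the infimum is zero. In particular, the proportion is guaranteed to be at least one half if and only if $\tau\ge(1+2\sqrt3)/11\approx0.406$. For $\tau>1/3$ we also give a deterministic inequality that holds for every correlation matrix.

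## 1 Introduction

### 1.1 Motivation and Overview

The edges of many signed networks are computed from measurements on the nodes. Genes, brain regions and financial assets each come with a profile of observations, and two of them are joined by a positive or negative edge when their profiles are strongly correlated or anticorrelated (Masuda et al., 2023). These networks are then examined for *balance*. A triangle is balanced if it has an even number of negative edges, and a large proportion of such triangles is read as a sign of organization in the underlying system.

Chen, Wang and Tang (2024) developed confidence intervals for the population proportion $w$ of balanced triangles under a signed graphon model. They found $w\approx0.98$ in a protein network signed by Spearman correlations, and conjectured that high values are common in networks built from correlations. This raises a question: *how much balance does a correlation network have, whatever the data?*

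One case is immediate. Three variables cannot have pairwise correlations below $-1/2$, so a threshold $\tau\ge1/2$ gives $w=1$. Below $1/2$, a single triangle can be unbalanced. Any remaining constraint must come from the way in which many triangles fit together.

We show that such a constraint persists exactly down to $\tau=1/3$. Outside the interval $[\sqrt2-1,1/\sqrt5)\approx[0.414,0.447)$, we determine the infimum of $w$ at every threshold. It is a staircase with infinitely many steps accumulating at $1/3$. For example, it equals $3/4$ at $\tau=0.45$, $3/7$ at $\tau=0.4$, and $1/9$ at $\tau=0.35$. Inside that interval we obtain only bounds.

These results bear on the choice of a null model. Once $\tau\ge0.422$, the usual balance-free value $w=1/2$ is not attained by any distribution of profiles. For $\tau\le1/3$, in contrast, positive semidefiniteness guarantees no balance at all.

### 1.2 Related Works

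Strong correlations are known to be partly transitive (Langford et al., 2001), which inflates clustering in correlation networks (Zalesky et al., 2012). Balance in financial correlation networks is studied by Aref and Wilson (2017) and Bartesaghi et al. (2024); see also the review of Vaccario et al. (2026). The closest work is that of Hansen (2026), who computes triangle probabilities for a uniformly random correlation matrix and finds that balanced triangles outnumber unbalanced ones. That calculation concerns a particular null distribution. To our knowledge, no lower bound on $w$ that is free of both the distribution and the dimension was known for any $\tau<1/2$.

Our lower bound is related to distribution-free inequalities for two i.i.d. variables (Alon and Yuster, 1995; Siegmund-Schultze and von Weizsäcker, 2007; Li and Madiman, 2019). From that literature we take the idea of combining a packing bound with a Turán-type theorem, here the Caro–Wei inequality. Our inequality involves three variables. Its sharp constant depends on how the three corners of a balanced triangle share that triangle.

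The matching construction uses tools from group theory. These are periodic approximation of invariant processes (Bowen, 2003), approximation by finite representations (Lubotzky and Shalom, 2004), retractions (Januszkiewicz and Świątkowski, 2006), canonical completion (Haglund and Wise, 2008), and homology covers (Arzhantseva et al., 2012). Products of contractions along reduced words appear in Bożejko and Speicher (1994). We prove the versions that we need.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\mathbb I\{\cdot\}$ for an indicator. A correlation matrix is a positive semidefinite matrix with unit diagonal. For finite sets, $+$ denotes symmetric difference. For a set $D$ of edges of a graph, $\partial D$ is the set of vertices that meet an odd number of them.

## 2 Methodology

### 2.1 Graphon Model for Correlation Networks

Fix $0<\tau<1$. The *$\tau$-network* of a correlation matrix $C$ has entries
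$$A_{ij}=\operatorname{sgn}(C_{ij})\,\mathbb I\{|C_{ij}|>\tau\},\qquad i\ne j.$$
We write $E$, $T_+$ and $T_-$ for its numbers of edges, balanced triangles and unbalanced triangles.

The Pearson, Spearman and Kendall coefficients are all inner products of unit vectors, each computed from one profile. Conversely, any unit vectors in $\mathbb R^d$ can be realized as standardized profiles of length $d+1$.

**Definition 2.1** (Correlation network model). Let $\mu$ be a probability measure on the unit sphere of $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. The *correlation network* generated by $(\mu,\tau)$ is the $\tau$-network of $[\langle X_i,X_j\rangle]$.

This is a signed graphon model in the sense of Chen et al. (2024), with $\{0,1\}$-valued edge and sign functions. Nothing is assumed about the dependence within a profile.

### 2.2 Population Parameters for Balance

Let $u_+$ and $u_-$ be the probabilities that three given nodes form a balanced and an unbalanced triangle. We have $u_+>0$, since three points in a small cap form a balanced triangle. Define
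$$w(\mu,\tau)=\frac{u_+}{u_++u_-},\qquad w_*(\tau)=\inf_{d,\,\mu}w(\mu,\tau).$$
The first quantity is the parameter of Chen et al. (2024). By the strong law for U-statistics, it is the almost sure limit of $T_+/(T_++T_-)$. It is unchanged if edges are deleted independently at a common rate. The second quantity is the amount of balance forced by the threshold.

For $1/3<\tau<1$, put
$$\kappa(\tau)=\frac{(1-\tau)^2}{\tau(3\tau-1)},\qquad k(\tau)=\lceil\kappa(\tau)\rceil-1.$$
Thus $k(\tau)=0$ for $\tau\ge1/2$, and $k(\tau)=j$ on $[\tau_{j+1},\tau_j)$, where
$$\tau_j=\frac{j-2+\sqrt{j^2+8j}}{2(3j-1)}.$$
The first values are $\tau_1=1/2$, $\tau_2=1/\sqrt5$, $\tau_3=(1+\sqrt{33})/16$ and $\tau_4=(1+2\sqrt3)/11$.

## 3 Theoretical Results

Our first theorem has a population form and a deterministic form.

**Theorem 3.1.** *Let $1/3<\tau<1$ and $k=k(\tau)$. For every $d$ and $\mu$,*
$$w(\mu,\tau)\ge\frac3{3+k}.$$
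*Moreover, the $\tau$-network of every correlation matrix satisfies*
$$3T_-\le k\,(T_++E).\tag{1}$$

The term $E$ matters only when triangles are few compared with edges. The next theorem shows that (1) can hold with equality.

**Theorem 3.2.** *Let $\tau\in(1/3,\sqrt2-1)\cup[1/\sqrt5,1/2)$. There is a correlation matrix, with off-diagonal entries in $[-1/2,1/2]$, whose $\tau$-network is 3-colorable, has at least one edge, has only negative edges, and has every edge in exactly $k(\tau)$ triangles.*

Together, the theorems determine $w_*$ outside one interval.

**Corollary 3.3.** *The function $w_*$ takes the following values.*

| Threshold | Approximate range | $w_*(\tau)$ |
|---|---|---|
| $[1/2,1)$ | 0.500–1 | $1$ |
| $[1/\sqrt5,1/2)$ | 0.447–0.500 | $3/4$ |
| $[\tau_3,1/\sqrt5)$ | 0.422–0.447 | in $[3/5,5/7]$ |
| $[\sqrt2-1,\tau_3)$ | 0.414–0.422 | in $[1/2,5/7]$ |
| $[\tau_4,\sqrt2-1)$ | 0.406–0.414 | $1/2$ |
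| $[\tau_{k+1},\tau_k)$, $k\ge4$ | 0.333–0.406 | $3/(3+k)$ |
| $(0,1/3]$ | 0–0.333 | $0$ |

*In particular, $w_*(\tau)\ge1/2$ if and only if $\tau\ge(1+2\sqrt3)/11$, and $w_*(1/3+\epsilon)\sim27\epsilon/4$ as $\epsilon\downarrow0$.*

**Remark 3.4.** Chen et al. (2024) compare $w$ with the baselines $1/2$ and $\{1+(1-2s)^3\}/2$, where $s$ is the proportion of negative edges. Under Definition 2.1, the first is impossible when $\tau\ge\tau_3$. The second is impossible when $\tau\ge1/\sqrt5$ and $s\ge0.11$. Rejecting such a baseline says nothing about the system being measured. Their protein network keeps only physically interacting pairs, so Definition 2.1 does not cover that example.

**Remark 3.5.** Weak balance concerns the proportion of triangles with exactly one negative edge. The examples behind the exact values in Corollary 3.3 are 3-colorable. Reversing the vectors of one color gives every unbalanced triangle exactly one negative edge. Hence the supremum of that proportion is $1-w_*(\tau)$ for $\tau\notin[\sqrt2-1,1/\sqrt5)$.

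**Remark 3.6.** For $\tau<1/3$ there is a simple explicit example. Choose $t\in(\tau,1/3)$ with $2t^2/(1-t)\le\tau$. Take a unit vector $x$ and unit vectors $\psi_a\perp x$, $a\in\{0,1\}^D$, whose inner product is $\{-t/(1-t)\}^j$ at Hamming distance $j$. Put $y_a=-tx+\sqrt{1-t^2}\,\psi_a$. The $\tau$-network is an all-negative cone over the hypercube. Give $x$ a mass $\sqrt D$ times that of each $y_a$. Then $u_-$ and $u_+$ are proportional to $3D^{3/2}2^D$ and $D^{3/2}+2^D(6D+3\sqrt D+1)$, so $w\sim2/\sqrt D$.

## 4 Discussions

We have not determined $w_*$ on $[\sqrt2-1,1/\sqrt5)$. At $\sqrt2-1$, a correlation that our construction must keep below the threshold reaches it, and we do not know whether Theorem 3.1 remains sharp on that interval.

The infimum also allows profiles of any length, and our proof of Theorem 3.2 gives no useful bound on the length required. Finding the infimum for a given length is a natural next question.

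Finally, exceeding $w_*(\tau)$ is not by itself evidence of a balancing mechanism, since pure noise can do so (Hansen, 2026). A null model for balance in these networks should be placed on the profiles, so that it respects the constraints found here.

---

# Supplemental Material

## A Proof of Theorem 3.1

Reversing a vector does not affect the balance of a triangle. After reversals, an unbalanced triangle $x,y,z$ has three negative edges, so $0\le\|x+y+z\|^2<3-6\tau$. This settles $\tau\ge1/2$. Assume that $1/3<\tau<1/2$, and put
$$\lambda=\frac{\tau}{1-\tau}>\frac12,\qquad c=\frac{k+1}{2k}>\frac12,\qquad\delta(x,y)=\langle x,y\rangle-\tau.$$
Then $1/\kappa=\lambda(2\lambda-1)$ and $k<\kappa\le k+1$. For a unit vector $x$, define the sets of unit vectors
$$V_x=\{y:\delta(x,y)>0\},\qquad N_x(y)=\{z\in V_x:\langle y,z\rangle<-\tau\}\quad(y\in V_x).$$
Call $z,z'\in V_x$ *close at $x$* if $\delta(z,z')>c\{\delta(x,z)+\delta(x,z')\}$. A list of points of $V_x$, possibly with repetitions, is *spread at $x$* if no two entries are close at $x$.

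**Lemma A.1.** *Let $y_1,\dots,y_m$ be spread at $x$, with $1\le m\le k+1$. Suppose that $0<\beta\le2$, that $\|a\|^2\le\beta(1-\tau)$, and that $\langle y_i,a\rangle>2\tau+\delta(x,y_i)$ for all $i$. Then $m\lambda(4\lambda/\beta-1)<1$.*

*Proof.* Let $\bar y$ and $\bar\delta$ be the averages of the $y_i$ and of the $\delta(x,y_i)$. Since the list is spread and $2c(m-1)/m\le1$,
$$\|\bar y\|^2\le\tau+(1-\tau)/m+\bar\delta.$$
By the Cauchy–Schwarz inequality,
$$\|\bar y\|^2>\frac{(2\tau+\bar\delta)^2}{\beta(1-\tau)}\ge\frac{4\lambda}{\beta}(\tau+\bar\delta)\ge\frac{4\lambda}{\beta}\tau+\bar\delta.$$
Compare the two bounds. ∎

Taking $a=x-y$ and $\beta=2$ shows that a spread list in $N_x(y)$ has at most $k$ entries.

Now let $x,z,z'$ have pairwise inner products above $\tau$. If $z,z'$ are close at $x$, let $m_x$ be the greatest length of a list in $N_x(z)\cap N_x(z')$ that is spread at $x$. Otherwise let $m_x=0$. Define $m_z$ and $m_{z'}$ symmetrically.

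**Lemma A.2.** *We have $m_x+m_z+m_{z'}\le k$.*

*Proof.* Each term is at most $k$. Closeness cannot hold at all three corners, because adding the three inequalities would contradict $2c>1$. It remains to treat closeness at exactly two corners, say $x$ and $z'$. This is impossible when $c=1$, so $k\ge2$.

Closeness at $z'$ gives $\delta(x,z)>\delta(z,z')/2$. Hence $a=x-(z+z')/2$ satisfies
$$\|a\|^2=\tfrac32(1-\tau)+\tfrac12\delta(z,z')-\delta(x,z)-\delta(x,z')<\tfrac32(1-\tau).$$
Lemma A.1 gives $m_x\lambda(8\lambda/3-1)<1$, and the same holds for $m_{z'}$.

If $\lambda\le3/4$, then $8\lambda/3-1\ge2(2\lambda-1)$. The integer $m_x+m_{z'}$ is then below $\kappa$, so it is at most $k$. If $\lambda>3/4$, both terms are below $4/3$, so their sum is at most $2\le k$. ∎

We now prove the theorem. Replacing $\mu$ by the law of $\pm X_1$ with a fair sign does not change $u_\pm$. With $H_x=\{(y,z):y\in V_x,\ z\in N_x(y)\}$, we then have
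$$u_-=4\int\mu^2(H_x)\,\mu(dx),\qquad u_+=4\operatorname{pr}(\langle X_i,X_j\rangle>\tau\text{ for }1\le i<j\le3).$$
Fix $x$. For $(y,z)\in H_x$, let
$$D(z\mid y)=\mu\{z'\in N_x(y):z,z'\text{ are close at }x\}.$$
This is positive almost everywhere, by Lemma E.1. The set $H_x$ is symmetric and $r+1/r\ge2$ for $r>0$, so
$$\mu^2(H_x)\le\iint_{H_x}\frac{D(z\mid y)}{D(y\mid z)}\,\mu(dy)\mu(dz)
=\iint_{z,z'\text{ close at }x}\left\{\int_{N_x(z)\cap N_x(z')}\frac{\mu(dy)}{D(y\mid z)}\right\}\mu(dz)\mu(dz').$$
The quantity $D(y\mid z)$ is at least the mass of the points of $N_x(z)\cap N_x(z')$ that are close to $y$ at $x$. By Lemma E.1, the expression in braces is therefore at most $m_x$. Integrate over $x$, average over the three choices of corner, and apply Lemma A.2. This gives $3u_-\le ku_+$, which is the first claim.

For (1), start from the empirical measure of $n$ unit vectors with Gram matrix $C$. Then $n^3u_-=6T_-$ and $n^3u_+=6T_++6E+n$. The last term counts the triples $(i,i,i)$. These contribute nothing to the integral above, because $x,x$ are not close at $x$. Omitting them gives (1). ∎

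## B Proof Sketch of Theorem 3.2

For $1/\sqrt5\le\tau<1/2$, three unit vectors with pairwise inner products $-1/2$ suffice. From now on $1/3<\tau<\sqrt2-1$, so that $k\ge3$.

**An infinite example.** On an infinite tree of triangles, a Gaussian Markov field has correlation below $-\tau$ on edges and smaller absolute correlation elsewhere. It cannot simply be truncated, because a constant fraction of every finite piece lies on its boundary.

**Closing up.** We approximate the field by a periodic one. This preserves local correlations, but distant vertices may become highly correlated.

**Removing distant correlations.** Beforehand, we give a small fraction of the edges the same vector at both ends. In a finite cover, we can apply random isometries fixing that vector whenever such an edge is crossed. This leaves correlations on edges unchanged and controls all other pairs up to any prescribed distance. Multiplying by a slowly decaying kernel then controls the remaining pairs.

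## C Proof of Theorem 3.2

### C.1 A Gaussian Field on a Tree of Triangles

Let $\Gamma=G_1*G_2*G_3$ be the free product of three cyclic groups of order $k$. Let $\Gamma_I$ be the subgroup generated by the $G_i$ with $i\in I$. Define a complex $\mathbb T$ whose triangles are the elements of $\Gamma$, whose edges are the left cosets of the $G_i$, and whose vertices are the left cosets of $\Gamma_{23},\Gamma_{13},\Gamma_{12}$. These three kinds of vertices have colors $1,2,3$, and we denote them by $x,y,z$ respectively.

The complex $\mathbb T$ consists of triangles glued along edges in a tree-like fashion, with $k$ triangles on each edge. These $k$ triangles form the *book* of the edge, and their remaining vertices are its *pages*. Two distinct nonadjacent vertices $u,v$ are joined by a unique shortest *gallery*. This is a sequence of triangles $\Delta_0\ni u,\Delta_1,\dots,\Delta_d\ni v$ in which consecutive triangles share an edge.

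For $0<t<1/2$ and $0\le\rho\le1/(k-1)$, we now write $\lambda=t/(1-t)$ and $\alpha=\lambda(1+\rho)$. The *standard covariance* on a book is the Gram matrix of the following unit vectors. The ends of the edge are $a,a'$, with $\langle a,a'\rangle=-t$. The pages are
$$f_i=-\lambda(a+a')+\sqrt{1-2\lambda t}\;e_i,$$
where the $e_i$ are unit vectors orthogonal to $a,a'$ with pairwise inner products $-\rho$. Adjacent vertices have inner product $-t$, and distinct pages have inner product $r=2\lambda t-\rho(1-2\lambda t)$. For $j\ne i$, the projection of $f_j$ on the span of $a,a',f_i$ is $-\alpha(a+a')-\rho f_i$.

Any covariances on the books that agree on triangles extend to a centered Gaussian field $(\xi_v)$, obtained by adding the books one at a time. In this field, the three branches at a triangle are conditionally independent given the values on the triangle.

Use the standard covariances, and follow the covariances with $\xi_u$ along a shortest gallery. Suppose that a step keeps two vertices with values $\zeta_1,\zeta_2$ and drops one with value $\zeta_3$. Then the new vertex has value
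$$-\alpha(\zeta_1+\zeta_2)-\rho\zeta_3.\tag{2}$$

**Lemma C.1.** *There are $t,\rho,\theta$ with $t^2\le\theta<\tau<t<1/2$ such that $|\operatorname{cov}(\xi_u,\xi_v)|\le\theta$ when $d\le3$, and $\operatorname{var}\{\mathbb E(\xi_u\mid\xi_{\Delta_2})\}\le\theta$ when $d\ge2$.*

*Proof.* First take $t=\tau$ and $\rho=1/(\kappa-1)<1/(k-1)$. Direct calculation gives
$$r=t,\qquad\alpha=\frac{t(1-t)}{(1-2t)(1+t)},\qquad\rho=t(2\alpha-1).$$
The assumption $t<\sqrt2-1$ says that $\alpha<1$, so $\rho<t$.

By (2), the values on $\Delta_1$ and $\Delta_2$ are $t(-1,-1,1)$ and $t(-1,1,\rho)$, with the new vertex listed last. The new value on $\Delta_3$ is $t\{\rho-\alpha(1+\rho)\}$ or $t\{\alpha(1-\rho)-\rho\}$. Both have modulus below $t$.

The inverse covariance matrix of a triangle is $\{I+t(1-2t)^{-1}\mathbf1\mathbf1^\top\}/(1+t)$. The variance in the statement therefore equals
$$\frac{t^2}{1+t}\Big(2+\rho^2\frac{1-t}{1-2t}\Big).$$
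This is below $t$, because $t\rho^2<t^3<1-2t$.

Now increase $\rho$ slightly, which makes $r<\tau$. Then increase $t$ slightly, and take $\theta$ just below $\tau$. ∎

Fix these parameters. For $d\ge2$, conditional independence lets us replace $\xi_u$ by $\mathbb E(\xi_u\mid\xi_{\Delta_2})$ in $\operatorname{cov}(\xi_u,\xi_v)$. For $d\ge4$ we may also replace $\xi_v$ by $\mathbb E(\xi_v\mid\xi_{\Delta_{d-2}})$. Hence, for every $d\ge1$,
$$\operatorname{cov}(\xi_u,\xi_v)^2\le\theta,\tag{3}$$
$$|\operatorname{cov}(\xi_u,\xi_v)|\le\theta.\tag{4}$$
Apart from conditional independence and unit variances, (3) uses only the covariances on the first three triangles of the gallery. The bound (4) uses only those on the first three and the last three.

### C.2 A Periodic Random Labeling

Define a graph $\mathbb B$ whose vertices, called *sites*, are the edges of $\mathbb T$. Each triangle $xyz$ contributes two *arcs*, $\{xz,xy\}$ and $\{xz,yz\}$. The graph $\mathbb B$ is a tree, being a contraction of the edge–triangle incidence tree. Distances below are measured in $\mathbb B$.

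For an arc $s$, let $e(s)$ be its end that contains a vertex of color 2. Put $S_v=\{s:v\in e(s)\}$, and let $L_v$ be the subtree formed by $S_v$. If $v$ has color 1 or 3, the sites of $L_v$ are the edges containing $v$. If $v$ has color 2, they are all the edges of the triangles containing $v$.

For $u\ne v$, let $e(u,v)$ be the edge $uv$ if $u,v$ are adjacent, and $\Delta_0\cap\Delta_1$ otherwise. We use the following fact.

> **(P)** If a path from a site $b$ of $L_u$ to a site of $L_v$ has at most $i$ arcs in $L_u$, then $\operatorname{dist}(b,e(u,v))\le i+1$.

Indeed, for adjacent $u,v$ the path meets $L_u\cap L_v$, which is a star centered at $uv$. Otherwise it passes through $e(u,v)$, which is within distance 1 of $L_u$.

**Lemma C.2.** *For each $\eta>0$ there is an $\ell$ such that, for every $R_1$, there are a finite orthogonal group $\mathcal O$ and a random labeling of $\mathbb T$ with the following properties. Its law is $\Gamma$-invariant and finitely supported. Each vertex receives a unit vector $\phi(v)$ and an element $\sigma(v)\in\mathcal O$, with $\sigma(v)^2=I$ and $\sigma(v)\phi(v)=\phi(v)$. Some edges are declared collapsed, and the two ends of a collapsed edge have the same labels. With $P(v)=\{I+\sigma(v)\}/2$, each of the following events has probability at least $1-\eta$.*

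*(a) For given adjacent $u,v$: $|\langle\phi(u),\phi(v)\rangle+t|\le\eta$.*

*(b) For given distinct nonadjacent $u,v$ with $\operatorname{dist}(L_u,L_v)\le R_1$: $|\langle\phi(u),\phi(v)\rangle|\le\theta+\eta$.*

*(c) For given $u$ and a given site $b$ of $L_u$: $\|P(v)\phi(u)\|^2\le\theta+\eta$ for all $v\ne u$ with $\operatorname{dist}(b,e(u,v))\le3k+1$ and $\operatorname{dist}(b,L_v)\le R_1$.*

*(d) For a given set of $\ell$ edges with diameter at most $R_1$: one of them is collapsed.*

*Proof.* Mark edges independently with probability $\epsilon$. Collapse each marked edge that shares no triangle with another marked edge. Modify the covariances on the books as follows.

- In the book of a collapsed edge, the two ends are equal. The pages are equal to one another and have inner product $-t$ with the ends.
- In any other book, start from the standard vectors. A page joined to an end by a collapsed edge is replaced by that end.

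These covariances agree on triangles, so they define a Gaussian field given the marks.

Its covariance is $-t$ on uncollapsed edges. The bound (4) holds unless one of at most 14 edges is collapsed. If no edge within distance $3k+7$ of $b$ is collapsed, then (3) holds for all the vertices $v$ in (c), including the neighbors of $u$. Choose $\epsilon$ so that each of these exceptions has probability below $\eta/2$. Collapses have positive probability and finite range of dependence. We can therefore choose $\ell$, independently of $R_1$, so that (d) fails with probability below $\eta/2$.

Given $R_1$, there are finitely many events (a)–(d) up to the action of $\Gamma$, and each involves finitely many vertices and edges. We make three approximations, each as accurate as we wish on these sets.

First, given the marks, take many independent copies of the field. Normalize the resulting vector at each vertex and round it to a fine finite net $\Lambda$ of the sphere. With high probability, inner products approximate the covariances.

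Second, apply Lemma E.2 to the process that records, at each triangle, its three vectors and its collapsed edges. Consistency between neighboring triangles and equality across collapsed edges are preserved, because supports are preserved. The law is now finitely supported.

Third, let the free product of groups $\{1,\sigma_a\}$, $a\in\Lambda$, act on a standard Gaussian vector $Z$ through the matrices $2aa^\top-I$. Round each variable $\langle Z,a\rangle$ to finitely many values, and apply Lemma E.2 to the translates of these variables. We obtain an action on a finite probability space and functions $f_a$ on that space, which we normalize in $L^2$. They satisfy $\sigma_af_a=f_a$ exactly, and
$$\langle f_a,f_{a'}\rangle\approx\langle a,a'\rangle,\qquad\langle f_{a'},\sigma_af_{a'}\rangle\approx2\langle a,a'\rangle^2-1.$$
Hence $\|(I+\sigma_a)f_{a'}/2\|^2\approx\langle a,a'\rangle^2$. The $\sigma_a$ are permutations, so they generate a finite group. Replace each label $a$ by $(f_a,\sigma_a)$. ∎

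Fix $\eta>0$ such that
$$\theta+6\eta\le\tau<(t-3\eta)(1-\eta),\qquad t+3\eta\le1/2.\tag{5}$$
Take $\ell$ from Lemma C.2, put $\ell_1=2\ell+4k$ and $R_1=2\ell_1(2k+1)$, and fix the corresponding random labeling.

### C.3 A Finite Quotient and a Coxeter Group

Let $\pi_I:\Gamma\to\Gamma_I$ be the homomorphism that deletes the other factors. For a normal subgroup $N_0$ of finite index, put $N_0^\circ=\bigcap_I\pi_I^{-1}(N_0)$. This normal subgroup has finite index, lies in $N_0$, and is mapped into itself by every $\pi_I$.

Choose $N_0$ to fix each of the finitely many labelings and to contain no short nontrivial element. This is possible because $\Gamma$ is residually finite. Put $H=\Gamma_{13}/(N_0^\circ\cap\Gamma_{13})$. Let $\psi:\Gamma_{13}*G_2\to H\wr G_2$ send $\Gamma_{13}$ onto one coordinate copy of $H$, and $G_2$ to the group permuting the coordinates. Set
$$N=(N_0^\circ\cap\ker\psi)^\circ,\qquad Q=\Gamma/N.$$

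The maps $\pi_I$ descend to $Q$, so $Q_I\cap Q_{I'}=Q_{I\cap I'}$. Consequently $K=N\backslash\mathbb T$ is a finite simplicial complex with $k$ triangles on each edge. The labeling descends to $K$. Define the graph $B$, its arc set $S$, and $e(s)$, $S_v$, $L_v$ for $K$ as we did for $\mathbb T$. Each $L_v$ is connected. By the choice of $N_0$, we may assume that $\mathbb B\to B$ is a covering and that $B$ has girth greater than $R_1$.

**Lemma C.3.** *In $K$:*

*(i) if $y$ is adjacent to both ends of an edge $xz$, then $xyz$ is a triangle;*

*(ii) if $xyz$ and $xy'z$ are distinct triangles, then $x,z$ are the only common neighbors of $y,y'$.*

*Proof.* We may take $x=Q_{23}$ and $z=Q_{12}$.

(i) The coset $y$ contains some $a\in Q_{23}$ and some $a'\in Q_{12}$. Applying $\pi_{23}$ to $a^{-1}a'\in Q_{13}$ gives $\pi_{23}(a')\in aG_3\subset y$. Also $\pi_{23}(a')\in G_2=x\cap z$.

(ii) Take $y=Q_{13}$ and $y'=gQ_{13}$, with $1\ne g\in G_2$. A common neighbor of color 1 contains elements $h$ and $ga$, with $h,a\in Q_{13}$. Multiplying on the right by elements of $G_3$, we may assume that $\pi_3(h)=\pi_3(a)=1$. Write $h=gaa'$ with $a'\in Q_{23}$. Applying $\pi_{23}$ gives $a'=g^{-1}$, so $h=gag^{-1}$.

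Thus $\psi(h)$ lies in two different coordinate copies of $H$, and is trivial. Since $N\cap\Gamma_{13}=N_0^\circ\cap\Gamma_{13}$, the map $\psi$ is injective on $Q_{13}$. Hence $h=1$ and the neighbor is $x$. Color 3 is symmetric. ∎

It follows that, for $u\ne v$, a nonempty intersection $L_u\cap L_v$ has one of two forms. It is either a single site $xz$, or the star with center $uv$ formed by the $k$ arcs of $S_u\cap S_v$. If $u,v$ are not adjacent, they are two pages of that single site.

Let $W$ be the right-angled Coxeter group with generating set $S$ and relations
$$s^2=1,\qquad ss'=s's\ \text{ whenever }s,s'\in S_v\text{ for some }v.$$
Write $|w|$ for word length, and call a shortest word *reduced*. The subgroup $W_v$ generated by $S_v$ is identified with the group of subsets of $S_v$. The *label* of a walk in $B$ is the product of its arcs in $W$.

A *state* is a set $p$ of an odd number of sites, all in one $L_v$. Let $\mathcal P$ be the set of states. An arc $s$ is *available* at $p$ if, for some $v$, both $p\subset L_v$ and $s\in S_v$. It is then also available at the state $p+\partial s$.

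**Lemma C.4.** *For any quotient $\bar W$ of $W$, the following rule defines a right action of $W$ on $\mathcal P\times\bar W$:*
$$(p,a)s=\begin{cases}(p+\partial s,\ as)&\text{if $s$ is available at $p$,}\\(p,a)&\text{otherwise.}\end{cases}$$

*Proof.* Each generator acts as an involution. Suppose that $s,s'\in S_v$ are available at $p$, through vertices $u$ and $u'$ respectively. We claim that a single vertex makes both available.

This is clear unless $u,u',v$ are distinct, in which case $e(s)=uv$ and $e(s')=u'v$. If $v$ has color 2, then $p=\{uu'\}$, and Lemma C.3(i) gives $p\subset L_v$. Otherwise $u,u'$ are pages of an edge $xz$ and $p=\{xz\}$. Lemma C.3(ii) gives $v\in\{x,z\}$, so again $p\subset L_v$. This proves the claim.

Hence $s,s'$ commute at $p$ when both are available. If only $s$ is available at $p$, then $s'$ is unavailable at $p+\partial s$, since otherwise the claim applied there would make it available at $p$. So they commute in this case too, and trivially when neither is available. ∎

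Say that $w$ *leads from $p$ to $p'$* if $(p,1)w=(p',w)$ in $\mathcal P\times W$. Then every letter of every reduced word for $w$ is available in its turn, since skipping a letter would produce a shorter element. The label of a walk from $b$ to $b'$ leads from $\{b\}$ to $\{b'\}$.

### C.4 Construction of the Matrix

Let $R$ be given by Lemma E.4 for the group $W$ and $\epsilon=\eta/(2|S|)$. Let $\bar W$ be a finite quotient given by Lemma E.3 with $r=2R$.

For an arc $s$, let $\sigma_s$ be the common value of $\sigma$ at the two ends of $e(s)$ if that edge is collapsed. In this case we call $s$ *active*. Otherwise let $\sigma_s=I$. For $s\in S_v$ we have $\sigma_s\in\{I,\sigma(v)\}$, so these operators commute and fix $\phi(v)$. Let $P_s$ be the orthogonal projection $(I+\sigma_s)/2$.

Let $W^s$ be the subgroup generated by the generators that commute with $s$. A *wall* is a pair $(s,a\bar W^s)$ with $a\in\bar W$. For each labeling and each set $\Theta$ of walls, $W$ acts on $\bar W\times\mathcal O$ by
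$$(a,U)s=\begin{cases}(as,\ U\sigma_s)&\text{if }(s,a\bar W^s)\in\Theta,\\(as,\ U)&\text{otherwise.}\end{cases}$$
Let $\hat W$ be a finite quotient of $W$ through which all these actions factor, together with the action on $\mathcal P\times\bar W$. Lemma E.4 gives a finite $W$-set $Y$, an equivariant map $g\mapsto\hat g$ into $\hat W$, and a random equivalence relation $\approx$ on $Y$. Let $U_g$ be the second coordinate of $(1,I)\hat g$.

Choose $\Theta$ uniformly at random, independently of the labeling. For a reduced word $w=s_1\cdots s_l$ with $l\le R$,
$$\mathbb E_\Theta(U_g^{-1}U_{gw})=P_{s_1}\cdots P_{s_l},\tag{6}$$
because the $l$ walls encountered are distinct. Indeed, equal walls at steps $i<j$ would give $s_i=s_j=s$ and, by the choice of $\bar W$, $s_i\cdots s_{j-1}\in W^s$. The two letters $s$ would then cancel.

Consider the cover of $B$ with sites $(b,g)$, $g\in Y$, in which an arc $s=\{b,b'\}$ joins $(b,g)$ to $(b',gs)$. Fix a connected component $\tilde B$. The *nodes* of our network are the components $\tilde v$ of the preimages in $\tilde B$ of the graphs $L_v$. Call $\tilde u,\tilde v$ *adjacent* if $uv$ is an edge of $K$ and they share a lift of the site $uv$.

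This graph is 3-colorable. Each adjacent pair has at least $k$ common neighbors, obtained by lifting the two arcs of each triangle on $uv$.

Choose a site $(b_{\tilde v},g_{\tilde v})$ in each node, and put $\Phi(\tilde v)=U_{g_{\tilde v}}\phi(v)$. This random unit vector does not depend on the chosen site, because $\sigma_s\phi(v)=\phi(v)$ for $s\in S_v$. Define
$$C_{\tilde u\tilde v}=\mathbb E\langle\Phi(\tilde u),\Phi(\tilde v)\rangle\cdot\operatorname{pr}(g_{\tilde u}\approx g_{\tilde v}).$$
Both factors are correlation matrices, so $C$ is one by the Schur product theorem.

Suppose that $\tilde u,\tilde v$ are adjacent. Computing at their common site shows that the first factor equals $\mathbb E\langle\phi(u),\phi(v)\rangle$. By Lemma C.2(a), this is within $3\eta$ of $-t$. Also $g_{\tilde v}\in g_{\tilde u}W_uW_v$, so these two points are within distance $2|S|$, and the second factor is at least $1-\eta$. By (5),
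$$-1/2\le C_{\tilde u\tilde v}<-\tau.$$

It remains to prove that $|C_{\tilde u\tilde v}|\le\tau$ for distinct nonadjacent nodes. Every edge of the $\tau$-network then lies in at least $k$ triangles, and (1) forces exactly $k$.

### C.5 Nonadjacent Nodes

Write $(b,g)$ and $(b',g')$ for the chosen sites of $\tilde u$ and $\tilde v$. If $g,g'$ are at distance greater than $R$, then $|C_{\tilde u\tilde v}|\le\eta$ by Lemma E.4(ii). Assume therefore that $g'=gw^*$ with $|w^*|\le R$.

Since $\tilde B$ is connected, $w^*$ has the same image in $\hat W$ as the label of a walk from $b$ to $b'$. Thus $(\{b\},1)w^*=(\{b'\},w^*)$ in $\mathcal P\times\bar W$. The second coordinate is the image of a subword of a reduced word for $w^*$, and $W\to\bar W$ is injective on elements of length at most $R$. Hence $w^*$ leads from $\{b\}$ to $\{b'\}$.

Write $w^*=awa'$, where $a\in W_u$, $a'\in W_v$, and $w$ is as short as possible. Then $w$ leads from $p=\{b\}+\partial a\subset L_u$ to $p'=\{b'\}+\partial a'\subset L_v$. Fix a reduced word $w=s_1\cdots s_l$. By (6),
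$$\mathbb E\langle\Phi(\tilde u),\Phi(\tilde v)\rangle=\mathbb E\langle\phi(u),P_{s_1}\cdots P_{s_l}\phi(v)\rangle.\tag{7}$$
By (5), it suffices to bound the modulus of (7) by $\theta+6\eta$.

**The case $w=1$.** Here $p=p'$. Recall that, in a connected graph, any set of arcs with boundary $\{b\}+\{b'\}$ is the set of arcs used an odd number of times by some walk from $b$ to $b'$. Thus $u=v$ would imply $\tilde u=\tilde v$.

If $uv$ were an edge of $K$, we could choose $c\in W_u\cap W_v$ with $p+\partial c=\{uv\}$. Both nodes would then contain $(uv,gac)$, and would be adjacent. So $u,v$ are two pages of an edge, and Lemma C.2(b) gives the bound.

**The case $w\ne1$.** For each letter, choose a vertex that makes it available, and group consecutive letters with the same vertex. This gives $w=w_1\cdots w_m$, where $w_j$ is a nonempty word in $S_{v_j}$. Put $v_0=u$ and $v_{m+1}=v$. By construction and by minimality of $w$, consecutive $v_j$ are distinct.

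The state $p_j$ reached after $w_1\cdots w_j$ lies in $L_{v_j}\cap L_{v_{j+1}}$. For $0\le j\le m$, choose a site $b_j\in p_j$ and a set $c_j\subset S_{v_j}\cap S_{v_{j+1}}$ with $\partial c_j=p_j+\{b_j\}$. Then $|c_j|\le k$. The element $w_j'=c_{j-1}w_jc_j$ is a set of arcs of $L_{v_j}$ with boundary $\{b_{j-1}\}+\{b_j\}$.

Let $J\ge0$ be the largest index with $|w_1\cdots w_J|\le2\ell_1$. Then $\sum_{j\le J}|w_j'|\le R_1$. By the girth assumption, each $w_j'$ with $j\le J$ is a path, possibly empty. Lift their concatenation to $\mathbb B$, and lift $v_0,\dots,v_{J+1}$ along with it, so that $b_j\in L_{v_j}\cap L_{v_{j+1}}$.

For $j\le J$, let $\gamma_j$ be the path from $b_0$ to $b_j$ in the tree $\mathbb B$. Its length is at most $R_1$, so its arcs remain distinct in $B$. Its label $h_j$ therefore has length $|\gamma_j|$, and
$$w_1\cdots w_j=c_0h_jc_j.\tag{8}$$

*Step 1: the projections of $\phi(u)$ are small.* Suppose that the first $i$ arcs of $\gamma_j$ lie in $L_u$. By (8), the coset $W_uw_1\cdots w_j$ contains an element of length at most $|\gamma_j|-i+k$. The prefix $w_1\cdots w_j$ is shortest in this coset, and its length is at least $|\gamma_j|-2k$. Hence $i\le3k$.

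Moreover, $v_{j+1}\ne u$ in $\mathbb T$. Otherwise (8) would give $w_1\cdots w_j\in W_u$, which forces $j=0$ and contradicts $v_1\ne u$. By (P) and Lemma C.2(c), with probability at least $1-\eta$,
$$\|P(v_j)\phi(u)\|^2\le\theta+\eta\qquad(1\le j\le J+1).\tag{9}$$

*Step 2: if $J<m$, then $w_1\cdots w_{J+1}$ has an active letter with probability at least $1-\eta$.* Either $|w_1\cdots w_J|\ge\ell_1$ or $|w_{J+1}|>\ell_1$. In the first case, $|\gamma_J|\ge\ell_1-2k$. In the second, $w_{J+1}'$ has at least $\ell_1-2k$ arcs, and it either is a path or contains a cycle of length greater than $R_1$.

In both cases $B$ contains a path with $\ell_1-2k$ arcs, all but at most $2k$ of which are letters of $w_1\cdots w_{J+1}$. Each site meets at most two arcs of a path. These letters therefore give at least $(\ell_1-4k)/2=\ell$ distinct edges $e(s)$. Apply Lemma C.2(d) to a lift of the path.

*Step 3: if $J=m$, then $|\langle\phi(u),\phi(v)\rangle|\le\theta+\eta$ with probability at least $1-\eta$.* The lifts of $u,v$ are distinct by Step 1. If they were adjacent, $\gamma_m$ would consist of a path in $L_u$ followed by a path in $L_v$. Then (8) would give $w\in W_uW_v$, contrary to minimality and $w\ne1$. So Lemma C.2(b) applies.

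*Conclusion.* An active letter $s$ of $w_j$ has $P_s=P(v_j)$. Apply Steps 1 and 2 also to the reversed word, with $u$ and $v$ interchanged. Outside an event of probability at most $5\eta$, one of the following holds.

- There is no active letter. Then $J=m$, the product in (7) is the identity, and Step 3 applies.
- There are a first active letter $s$ and a last active letter $s'$, possibly at the same position. By (9) and its reversed version, the inner product in (7) has modulus at most $\|P_s\phi(u)\|\,\|P_{s'}\phi(v)\|\le\theta+\eta$.

The modulus of (7) is therefore at most $\theta+6\eta$. This proves Theorem 3.2. ∎

## D Proof of Corollary 3.3

The lower bounds are given by Theorem 3.1.

Let $\tau>1/3$, and let $C$ be an $n\times n$ correlation matrix with off-diagonal entries in $[-1/2,1/2]$ and at least one edge. Products of two such entries have modulus below $\tau$. The $\tau$-network of the Kronecker power $C^{\otimes D}$ is therefore the Cartesian power of that of $C$. It has $n^D$ nodes, and its counts $E,T_+,T_-$ are those of $C$ multiplied by $Dn^{D-1}$. It is 3-colorable if the network of $C$ is, by adding colors modulo 3. For the uniform measure $\mu_D$ on its Gram vectors, the counts at the end of Section A give
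$$w(\mu_D,\tau)\longrightarrow\frac{T_++E}{T_++T_-+E}.$$

For the matrices of Theorem 3.2, $T_+=0$ and $3T_-=kE$, so the limit is $3/(3+k)$.

The six diagonals of a regular icosahedron have inner products $\pm1/\sqrt5$. For $\tau<1/\sqrt5$ they give $E=15$ and $T_+=T_-=10$, so the limit is $5/7$.

Finally, let $\tau\le1/3<\tau'<\sqrt2-1$, and take $C$ from Theorem 3.2 at $\tau'$. The $\tau$-network of $(\tau/\tau')C^{\otimes D}+(1-\tau/\tau')I$ is the $\tau'$-network of $C^{\otimes D}$. Hence $w_*(\tau)\le3/\{3+k(\tau')\}$, which tends to zero as $\tau'\downarrow1/3$. The asymptotic formula follows from $\kappa(1/3+\epsilon)\sim4/(9\epsilon)$. ∎

## E Technical Lemmas and their Proofs

The first lemma is the Caro–Wei inequality for measures.

**Lemma E.1.** *Let $\mu$ be a finite measure on $N$, and let $\sim$ be a symmetric measurable relation. Suppose that any list of $m+1$ points has two related entries. Then $D(z)=\mu\{z':z'\sim z\}$ satisfies $\int_N\mu(dz)/D(z)\le m$.*

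*Proof.* We may assume that $\mu(N)=1$. In an infinite i.i.d. sequence, at most $m$ terms are unrelated to all earlier terms. The expected number of such terms is $\sum_{i\ge0}\int(1-D)^i\,d\mu=\int D^{-1}d\mu$. ∎

The second is a version of a result of Bowen (2003) for free groups.

**Lemma E.2.** *Let $\Gamma$ be a free product of finitely many finite groups $G_i$, and let $\mathcal A$ be a finite set. Let $\nu$ be a shift-invariant law on $\mathcal A^\Gamma$, and let $D\subset\Gamma$ be finite. There are finitely supported invariant laws whose marginals on $D$ are arbitrarily close to that of $\nu$ and have the same support.*

*Proof.* We may take $D$ to be a ball for the generating set $\bigcup_iG_i$. The marginals $\nu_i$ of $\nu$ on $G_iD$ are $G_i$-invariant and agree on $D$. These are linear conditions with integer coefficients. We can therefore perturb the $\nu_i$ to rational laws with the same properties and the same supports.

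On a suitable finite uniform probability space $\Omega$, choose maps $f_i:\Omega\to\mathcal A^{G_iD}$ with laws $\nu_i$ and a common restriction $f$ to $D$. The fibers of $f_i$ over a $G_i$-orbit have equal sizes. Numbering each fiber thus gives an action of $G_i$ on $\Omega$ that makes $f_i$ equivariant. Together these define an action of $\Gamma$.

The configuration $a_\omega(\gamma)=f(\gamma^{-1}\omega)(1)$ has a finitely supported invariant law. We show by induction on word length that $a_\omega=f(\omega)$ on $D$. If $g\in G_i$ and $g\gamma\in D$ is longer than $\gamma$, then
$$a_\omega(g\gamma)=a_{g^{-1}\omega}(\gamma)=f_i(g^{-1}\omega)(\gamma)=f_i(\omega)(g\gamma).\qquad∎$$

In the last two lemmas, $W$ is a right-angled Coxeter group with a finite generating set $S$. For $A\subset S$, we write $W_A$ for the subgroup generated by $A$, and $\pi_A$ for the homomorphism that deletes the other generators.

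**Lemma E.3.** *For every $r$, any homomorphism from $W$ to a finite group factors through a finite quotient $\bar W$ with the following property. If $|w|\le r$, $A,A'\subset S$, and the image of $w$ lies in $\bar W_{A'}\bar W_A$, then $w\in W_{A'}W_A$.*

*Proof.* The group $W$ is finitely generated and linear, hence residually finite. As in Section C.3, choose the kernel inside the given one, mapped into itself by every $\pi_A$, and containing no nontrivial element of length at most $4r$. Every element of $\bar W_{A'}\bar W_A$ satisfies
$$w=\pi_{A'}(w)\,\pi_{A\cap A'}(w)^{-1}\,\pi_A(w).$$
For $|w|\le r$, this identity must then hold in $W$. ∎

In a right $W$-set, the distance between two points is the least length of an element taking one to the other.

**Lemma E.4.** *For each $\epsilon\in(0,1)$ there is an $R$, depending only on $W$ and $\epsilon$, with the following property. For every homomorphism from $W$ to a finite group $H$, there are a nonempty finite right $W$-set $Y$, an equivariant map $Y\to H$, and a random equivalence relation $\approx$ on $Y$ such that:*

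*(i) $\operatorname{pr}(g\not\approx gs)\le\epsilon$ for all $g\in Y$ and $s\in S$;*

*(ii) if $Z$ is an orbit of $W_I$ for some $I\subset S$, and the class of $g$ meets $Z$ with probability greater than $\epsilon$, then $\operatorname{dist}(g,Z)\le R$.*

*Proof.* We use induction on $|S|$, the case $S=\emptyset$ being trivial. Fix $s\in S$. Let $Y'$, $g\mapsto\bar g\in H$, $\approx$ and $R'$ be given by the induction hypothesis for $W_{S\setminus\{s\}}$. Choose an integer $r\ge2$ with $(1-\epsilon)^r\le\epsilon$.

*The set $Y$.* A *mirror* is an orbit in $Y'$ under the generators, other than $s$, that commute with $s$. Let $M(g)$ be the mirror containing $g$. Let $\mathbb F$ be the free product of groups $\{1,t_M\}$, one for each mirror. The assignment $t_{M(g)}\mapsto\bar gs\bar g^{-1}$ is well defined and gives a homomorphism $\mathbb F\to H$. Factor it through a quotient $\bar{\mathbb F}$ given by Lemma E.3.

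Let $\mathbb F$ act on pairs $(a,D)$, where $a\in\bar{\mathbb F}$ and $D$ is a set of edges of the Cayley graph of $\bar{\mathbb F}$. The generator $t_M$ replaces $a$ by $at_M$ and adds the edge $\{a,at_M\}$ to $D$ modulo 2. Let $F$ be the orbit of $(1,\emptyset)$. On $Y=F\times Y'$, define
$$(f,g)s=(ft_{M(g)},g),\qquad(f,g)s'=(f,gs')\quad(s'\ne s).$$
This is an action of $W$, and the map $((a,D),g)\mapsto a\bar g\in H$ is equivariant.

*The relation.* Let $\Theta$ contain each Cayley edge independently with probability $\epsilon$. Let $A(g)$ be the random set of mirrors that meet the class of $g$. Declare $(f,g)\approx(f',g')$ if $g\approx g'$, the edge sets of $f,f'$ agree on $\Theta$, and $f'\in f\,\mathbb F_{A(g)}$. This is an equivalence relation, and (i) is immediate.

*Proof of (ii).* An orbit of $W_I$ has the form $Z=Z_F\times Z'$, where $Z'$ is an orbit of $W_{I\setminus\{s\}}$ and $Z_F$ is an orbit of $\mathbb F_A$. Here $A$ is the set of mirrors meeting $Z'$ if $s\in I$, and is empty otherwise. Suppose that the class of $(f,g)$ meets $Z$ with probability greater than $\epsilon$. By induction, $\operatorname{dist}(g,Z')\le R'$.

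Write $f=(a,D)$, and take $(a',D')\in Z_F$. Let $\Sigma$ be the connected graph on the coset $a'\bar{\mathbb F}_A$ whose edges have labels in $A$. The set $D_0$ of edges of $D+D'$ outside $\Sigma$ does not depend on the choice of $(a',D')$. On the event in question, $\Theta$ avoids $D_0$. Hence $|D_0|\le r$.

Contract $\Sigma$ to a point. The resulting graph has no cycle of length at most $r$. Indeed, such a cycle would give a reduced word of length at most $r$ that either is nonempty and trivial in $\bar{\mathbb F}$, or lies in $\bar{\mathbb F}_A$ and uses a letter outside $A$. Lemma E.3 excludes both.

In the contracted graph, $D_0$ is therefore acyclic, and its boundary shows that it is a path from $a$ to $\Sigma$. Follow this path from $f$. We reach a point whose edge set differs from $D'$ only inside $\Sigma$. This difference is traced modulo 2 by a walk in $\Sigma$ ending at $a'$, so the point lies in $Z_F$.

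Take a shortest word $t_{M_1}\cdots t_{M_l}$ carrying $f$ into $Z_F$. We have shown that $l\le r$, and if $l>0$ then $M_l\notin A$. On the event in question, the image of this word lies in $\bar{\mathbb F}_{A(g)}\bar{\mathbb F}_A$. By Lemma E.3, the word lies in $\mathbb F_{A(g)}\mathbb F_A$. Its last letter is outside $A$, so the normal form in a free product gives $M_j\in A(g)$ for all $j$.

Each $M_j$ thus meets the class of $g$ with probability greater than $\epsilon$. By induction, it is within distance $R'$ of $g$. We can apply $t_{M_j}$ to the first coordinate by moving to $M_j$, applying $s$, and moving back. Therefore
$$\operatorname{dist}((f,g),Z)\le r(2R'+1)+R',$$
and this bound does not depend on $H$. ∎
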